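# The Price of Entrywise Weight Clipping in Graph Attention Networks for Multivariate Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li and Liu (2024) give a generalization bound of order $n^{-1/2}$ for graph attention networks (GATs) with bounded Frobenius norms, and enforce the norm bound by clipping every weight. We determine how much this substitution loses for bias-free ReLU GATs of any fixed depth $L\ge2$. Suppose there are $n$ independent samples, $D$ input features with $8\log_2n\le D\le n$, at least $\sqrt{n/D}$ forecast steps, and hidden widths at least $n$. Then minimizing the mean absolute error over clipped networks has worst-case excess risk $(D/n)^{1/4}$ relative to the Frobenius class, up to logarithms, even with oracle thresholds. Minimizing over the Frobenius class itself gives $O(n^{-1/2})$. The cause is that, for long horizons, approximating this class within $\varepsilon$ takes a clipping radius of order $\sqrt D/\varepsilon$, up to logarithms. These lower bounds hold for every graph and every attention mechanism. The upper bounds assume that attention does not depend on the trained weights. For uniform attention on a fixed tree, we also find, up to constants, the radius needed to represent all networks of width $m$. For one-step forecasts it is $\sqrt D\,m^{(L-2)/2}$.

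## 1 INTRODUCTION AND BACKGROUNDS

In multivariate time series forecasting (MTSF), the recent history of several related series is used to predict their next $C$ values. A GAT (Veličković et al., 2018) treats each series as a node and mixes the features of neighboring nodes. Building on norm-based capacity control (Bartlett & Mendelson, 2002; Neyshabur et al., 2015; Golowich et al., 2018), Zhang et al. (2024) bound the generalization gap of such a forecaster by a multiple of $M_1\cdots M_L/\sqrt n$. Here $M_l$ bounds the Frobenius norm of hidden layer $l$, and $M_L$ bounds the norm of each output column. Wang et al. (2026) give further upper bounds for GATs.

The algorithm of Zhang et al., the Weights-bounded GAT, does not search this norm ball. It clips every weight to an interval, and so searches a cube inside the ball. The generalization bound applies to the cube, but the best forecaster in the ball may lie outside it. One might hope to recover that forecaster by widening the layers, which costs nothing in the bound, and by tuning the thresholds. We show how far this can go.

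The same constraint appears in Wasserstein GANs, where Gulrajani et al. (2017) observed that clipping underuses capacity, and as the implicit bias of AdamW (Xie & Li, 2024). The closest theorem we know is by Rauchwerger et al. (2026). They show that wide ReLU networks under an entrywise constraint fail to approximate some Lipschitz functions. Our targets are themselves networks of unit norm, and we bound from both sides how much the constraint must be relaxed to reach them.

Function spaces defined by other weight norms are studied by E & Wojtowytsch (2020), Chen (2024), Shenouda et al. (2024) and Nakhleh & Nowak (2026). Parkinson et al. (2024) turn a separation in norm between two depths into a separation in learning against an oracle-tuned rule. We follow that plan for two constraints at the same depth.

Our **contributions** are as follows.

- We find the clipping radius needed to approximate the unit Frobenius class within $\varepsilon$. For $C\ge\varepsilon^{-2}$ and $D\ge10\log_2(1/\varepsilon)$, it is $\sqrt D/\varepsilon$ up to logarithms at every fixed depth (Theorem 3.1).
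- We show that wide, optimally tuned clipped GATs have worst-case excess absolute error $(D/n)^{1/4}$ up to logarithms, for $C\ge\sqrt{n/D}$ and $8\log_2n\le D\le n$. For two layers we find the rate for every $C$ (Theorem 3.2).
- For uniform attention on a fixed tree, we find the radius needed for networks of width $m$, up to constants. From three layers on, it is unbounded in $m$ even for one-step forecasts (Theorem 4.1).

All upper bounds assume that attention does not depend on the trained weights. The lower bounds in the first two items do not need this assumption.

## 2 PRELIMINARIES

### 2.1 Problem Formulation

There are $N$ series, placed at the nodes of an undirected graph in which every node is its own neighbor. An input is a matrix $X\in\mathbb R^{N\times D}$ whose rows have Euclidean norm at most $1$. A label is a matrix $Y\in[-1,1]^{N\times C}$.

### 2.2 GAT Model

Fix the depth $L\ge2$ and the number of heads $K\ge1$. Hidden layer $l$ has $d_l$ units, divided equally among the heads. We pad with zero units when needed. The output layer has one head. Put $d_0=D$ and $d_L=C$, and let $W^{(l)}\in\mathbb R^{d_{l-1}\times d_l}$ collect the weights of all heads in layer $l$.

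Let $z_{0,i}$ be column $i$ of $X$, and let $\sigma(t)=\max(t,0)$. Unit $j$ of layer $l$ computes

$$z_{l,j}=\sigma\Big(P_{l,j}\sum_iW^{(l)}_{ij}z_{l-1,i}\Big)\in\mathbb R^N, \tag{1}$$

where $P_{l,j}$ is the row-stochastic attention matrix of its head. The activation is omitted for $l=L$, and $f_c=z_{L,c}$ is the forecast for step $c$.

We call attention **prescribed** if these matrices depend only on $X$, the layer and the head. This is how they are treated in the proofs of Zhang et al. A statement about **arbitrary** attention covers every rule that produces row-stochastic matrices, including trained softmax attention.

### 2.3 The Empirical Risk

We use the mean absolute error

$$\mathbf E(f)=\mathbb E\,\frac1{NC}\sum_{i,c}|f_c(X)_i-Y_{ic}|.$$

Its average over $n$ independent samples is $\hat{\mathbf E}_n(f)$.

## 3 BOUNDS FOR THE WEIGHTS-BOUNDED GAT

### 3.1 Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $L$ and $K$. The same convention applies to "sufficiently small" and "sufficiently large". We write $\|W\|_{\max}$ for the largest absolute entry of $W$.

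### 3.2 Function Classes

The **Frobenius class** $\mathcal F$ consists of networks of any widths in which $\|W^{(l)}\|_F\le1$ for $l<L$ and every column of $W^{(L)}$ has norm at most $1$. Up to a scale factor depending on $K$ and $L$, this is the class in equations (13) and (16) of Zhang et al. Its subclass $\mathcal F_m$ has at most $m$ nonzero units in each hidden layer.

Given widths and thresholds $b_l>0$, the **clipped class** $\mathcal C$ consists of networks with $\|W^{(l)}\|_{\max}\le b_l$. Clipping certifies the norm bounds $M_l=b_l\sqrt{d_{l-1}d_l}$ for $l<L$ and $M_L=b_L\sqrt{d_{L-1}}$. We call their product the **radius**:

$$R=\sqrt D\,\prod_{l=1}^Lb_l\prod_{l=1}^{L-1}d_l. \tag{2}$$

The radius of a single network is (2) with $b_l=\|W^{(l)}\|_{\max}$. Under prescribed attention, the layers can be rescaled by homogeneity. The functions in $\mathcal C$ are then exactly those computed with the given widths and radius at most $R$.

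For a class $\mathcal A$, let $R^*(\varepsilon,\mathcal A)$ be the infimum of all $R$ such that each $f\in\mathcal A$ is within $\varepsilon$ of a depth-$L$ network of radius at most $R$. The error is uniform over inputs, nodes and forecast steps. **The approximating network may have any widths.**

### 3.3 The Radius Needed for Approximation

**Theorem 3.1 (Price of Clipping).** *Fix any graph.*

*(a) For prescribed attention and $0<\varepsilon\le1/2$,*

$$R^*(\varepsilon,\mathcal F)\lesssim\frac{\sqrt D}{\varepsilon}\log^{L-1}(1/\varepsilon).$$

*If $L=2$, then also $R^*(0,\mathcal F)\le2K\sqrt{CD}$.*

*(b) For arbitrary attention, sufficiently small $\varepsilon$, and $D\ge10\log_2(1/\varepsilon)$,*

$$R^*(\varepsilon,\mathcal F)\gtrsim\frac{\sqrt D\,\min\{\sqrt C,\,1/\varepsilon\}}{\log^{L+3}(1/\varepsilon)}.$$

The factor $\sqrt D$ is the usual ratio between a cube and a ball. The other factor arises because clipping limits every output to a fixed share of every hidden unit. We find $m$ cheap features with which no hidden unit has more than constant total correlation, so one budget must be divided among them.

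For the upper bound, truncating each layer separately would cost $1/\varepsilon$ per layer. We pay it only once, by keeping copies of every unit at several accuracies and letting large weights read the less accurate copies. The proof is in §A.

### 3.4 Excess Risk Under Optimal Tuning

Write $\Delta(g)=\mathbf E(g)-\inf_{f\in\mathcal F}\mathbf E(f)$.

**Theorem 3.2 (Rate of the Weights-bounded GAT).** *Fix any graph. Let $n$ be sufficiently large and $8\log_2n\le D\le n$.*

*(a) For arbitrary attention, there is a distribution whose Bayes-optimal forecaster lies in $\mathcal F$ and for which the following holds with probability at least $1-1/n$. For all widths with $d_1\ge n$, all thresholds, and every minimizer $\hat g$ of $\hat{\mathbf E}_n$ over $\mathcal C$,*

$$\Delta(\hat g)\gtrsim\frac{\min\{(D/n)^{1/4},\ \sqrt{CD/n}\}}{\log^{L+5}n}.$$

*(b) For prescribed attention and any hidden widths that are all at least $n$, there are thresholds such that, for every distribution, every such minimizer satisfies*

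$$\mathbb E\,\Delta(\hat g)\lesssim(D/n)^{1/4}\log^{L-1}n.$$

*If $L=2$, there are also thresholds giving $\mathbb E\,\Delta(\hat g)\lesssim\sqrt{CD/n}$.*

*(c) For prescribed attention and every distribution, any $\hat f$ that minimizes $\hat{\mathbf E}_n$ over $\mathcal F$ to within $n^{-1/2}$ satisfies $\mathbb E\,\Delta(\hat f)\lesssim n^{-1/2}$.*

Part (c) is the usual norm-based guarantee and is included for comparison. Part (a) holds for all thresholds simultaneously, so it covers thresholds chosen by an oracle that knows both the sample and the distribution. For long horizons, clipping thus changes the sample size needed for excess risk $\varepsilon$ from $O(\varepsilon^{-2})$ to about $D\varepsilon^{-4}$.

This does not contradict the bound of Zhang et al. on the generalization gap. On our distribution, a small radius cannot express the signal, and any radius that can express it also fits noise. The proof is in §B.

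## 4 EXTENSION TO SHORT HORIZONS WITH LAYERS $L>2$

With two layers and $C=1$, clipping costs at most a factor of order $\sqrt D$ in radius. In a deeper network, a hidden layer can play the role of a long horizon. Let $\mathbb T_L$ be the complete 5-ary tree of height $L$. Its neighborhoods have at most seven nodes.

**Theorem 4.1 (Price of Clipping at Finite Width).** *Let $m,D\ge2$ and $C\ge1$. There is $c_L>0$ such that, for uniform attention on $\mathbb T_L$ and $0\le\varepsilon\le c_Lm^{-1-L^2/2}$,*

$$R^*(\varepsilon,\mathcal F_m)\asymp\sqrt{D\min\{C,m\}}\;m^{(L-2)/2}.$$

*The upper bound holds for every graph and every prescribed attention.*

In particular, take $C=1$ and $L\ge3$ on this tree. Choosing $m\asymp\varepsilon^{-2/(L^2+2)}$ gives, for sufficiently small $\varepsilon$,

$$R^*(\varepsilon,\mathcal F)\gtrsim\sqrt D\,\varepsilon^{-(L-2)/(L^2+2)}.$$

So no finite radius covers the Frobenius class, even with two input features and one output. The proof is in §C.

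## 5 DISCUSSION

The loss comes from constraining entries one at a time. Zhang et al. compare their method with that of Hinton et al. (2012), who bound the Euclidean norm of each unit's incoming weights. Under prescribed attention, that constraint represents all of $\mathcal F$ at a constant price (Remark A.1). The two methods therefore behave quite differently.

Theorem 3.2 is a worst-case statement about exact minimizers in wide networks. It does not cover regularization by narrow layers or by early stopping. For $C=1$ and $L\ge3$, we know that the required radius can grow polynomially in $1/\varepsilon$. We have determined neither the best exponent nor the statistical rate in that case.

## References

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

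Chen, Z. Neural Hilbert ladders: Multi-layer neural networks in function space. *JMLR*, 2024.

E, W. and Wojtowytsch, S. On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.*, 2020.

Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. *COLT*, 2018.

Gulrajani, I., Ahmed, F., Arjovsky, M., Dumoulin, V., and Courville, A. Improved training of Wasserstein GANs. *NeurIPS*, 2017.

Hinton, G. E., Srivastava, N., Krizhevsky, A., Sutskever, I., and Salakhutdinov, R. Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580, 2012.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Nakhleh, J. and Nowak, R. D. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

Neyshabur, B., Tomioka, R., and Srebro, N. Norm-based capacity control in neural networks. *COLT*, 2015.

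Ongie, G., Willett, R., Soudry, D., and Srebro, N. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

Parkinson, S., Ongie, G., Willett, R., Shamir, O., and Srebro, N. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.

Rauchwerger, L., Jegelka, S., and Levie, R. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618, 2026.

Shenouda, J., Parhi, R., Lee, K., and Nowak, R. D. Variation spaces for multi-output neural networks. *JMLR*, 2024.

Veličković, P., Cucurull, G., Casanova, A., Romero, A., Liò, P., and Bengio, Y. Graph attention networks. *ICLR*, 2018.

Wang, P., Bai, L., Yang, X., Xu, R. Y. D., and Liang, J. Rethinking generalization in graph neural networks: A structural complexity perspective. arXiv:2605.13597, 2026.

Xie, S. and Li, Z. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

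Zhang, Z., Li, W., and Liu, H. Multivariate time series forecasting by graph attention networks with theoretical guarantees. *AISTATS*, 2024.

# Supplementary Material

## A Proof of Theorem 3.1

**Step 1: A normal form.** We use the standard rescaling of ReLU units (Neyshabur et al., 2015). Let $f\in\mathcal F$. Delete hidden units with zero incoming weights, starting from the first layer. For $l<L$, let $\mu_l(j)$ be the squared norm of column $j$ of $W^{(l)}$, so that $\sum_j\mu_l(j)\le1$. Put $\mu_L(c)=1$.

Set $h_{l,j}=z_{l,j}/\sqrt{\mu_l(j)}$. For $l\ge2$, set $\kappa_{ij}=W^{(l)}_{ij}/\sqrt{\mu_{l-1}(i)\mu_l(j)}$. Then

$$h_{l,j}=\sigma\Big(P_{l,j}\sum_i\mu_{l-1}(i)\kappa_{ij}h_{l-1,i}\Big),\qquad\sum_i\mu_{l-1}(i)\kappa_{ij}^2\le1. \tag{3}$$

Here and below, $\sigma$ is omitted for $l=L$. The first-layer columns now have norm $1$. By Cauchy–Schwarz, $\sum_i\mu_{l-1}(i)|\kappa_{ij}|\le1$. Hence $\|h_{l,j}\|_\infty\le1$ by induction.

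**Step 2: Exact representation.** Apply Lemma D.2 to the network (3). Since $\mu_l(i)|\kappa_{ij}|\le\sqrt{\mu_l(i)}$, a layer with at most $m$ units has $A_l\le\sqrt m$. In addition,

$$A_{L-1}\le\sum_i\mu_{L-1}(i)\Big(\sum_c\kappa_{ic}^2\Big)^{1/2}\le\sqrt C.$$

Therefore

$$R^*(0,\mathcal F_m)\le(2K)^{L-1}\sqrt{D\min\{C,m\}}\;m^{(L-2)/2}. \tag{4}$$

For $L=2$ this proves the second claim of part (a).

**Step 3: Copies at several accuracies.** Let $\tau_{ij}$ be the least nonnegative integer with $|\kappa_{ij}|\le2^{\tau_{ij}}$. Then $2^{\tau_{ij}}\le1+2|\kappa_{ij}|$. For integers $t<0$, put $h^t_{l,j}=0$. For $t\ge0$, put $h^t_{1,j}=h_{1,j}$ and

$$h^t_{l,j}=\sigma\Big(P_{l,j}\sum_i\mu_{l-1}(i)\kappa_{ij}\,h^{\,t-\tau_{ij}}_{l-1,i}\Big).$$

We claim that $\|h^t_{l,j}-h_{l,j}\|_\infty\le3^{l-1}2^{-t}$ for every integer $t$. This is clear when $t<0$ or $l=1$. Otherwise, induction and (3) bound the error by

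$$3^{l-2}2^{-t}\sum_i\mu_{l-1}(i)|\kappa_{ij}|(1+2|\kappa_{ij}|)\le3^{l-1}2^{-t}.$$

Take $J=\lceil\log_2(3^{L-1}/\varepsilon)\rceil$. Form a network with hidden units $2^{-t}h^t_{l,j}$ for $0\le t\le J$, and outputs $2^{-J}h^J_{L,c}$. Its first-layer entries have absolute value at most $1$.

The weight from unit $(i,t-\tau_{ij})$ to unit $(j,t)$ is $\mu_{l-1}(i)\kappa_{ij}2^{-\tau_{ij}}$, whose absolute value is at most $\mu_{l-1}(i)$. So every $A_l$ in Lemma D.2 is at most $J+1$. Multiplying the outputs by $2^J$ gives an $\varepsilon$-approximation of radius at most $\sqrt D\,2^J(2K(J+1))^{L-1}$. This proves part (a).

**Remark A.1.** In (3), split unit $i$ of layer $l$ into $\lceil d_l\mu_l(i)\rceil$ copies, as in Lemma D.2. Each column of the next matrix then has norm at most $d_l^{-1/2}$, and the padded width is $2Kd_l$. Per-unit Euclidean bounds therefore certify a norm product of $(2K)^{(L-1)/2}$.

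**Step 4: Features that hidden units cannot share.** From now on we use inputs whose rows all equal one vector $x$. Every row-stochastic matrix fixes constant vectors. So, under arbitrary attention, the GAT computes the same ordinary ReLU network of $x$ at every node.

Let $r\ge1$ and $2r\le D$. For $u\in\{0,1\}^r$, put

$$x(u)=(u,\mathbf 1_r,0,\dots,0)/\sqrt{2r}.$$

For $S\subseteq[r]$, let $\chi_S(u)=(-1)^{\sum_{a\in S}u_a}$. Write $\hat\zeta(S)=\mathbb E_u[\zeta(u)\chi_S(u)]$, with $u$ uniform. Let $\mathcal H$ be the class $\mathcal H_{L-1}$ of Lemma D.1 for $N=K=1$, regarded as functions of $u$. Its members are bounded by $1$.

**Lemma A.2.** *If $m^2\le2^r$, there are sets $S_1,\dots,S_m$ such that $\sum_k|\hat\zeta(S_k)|\le2^{L+1}$ for every $\zeta\in\mathcal H$.*

*Proof.* Choose the sets independently and uniformly. By Parseval, $\mathbb E_S|\hat\zeta(S)|\le2^{-r/2}\le1/m$. Symmetrization, contraction and Gaussian comparison (§D) give

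$$\mathbb E\sup_\zeta\sum_k|\hat\zeta(S_k)|\le1+\sqrt{2\pi}\;\mathbb E\sup_\zeta\sum_k\gamma_k\hat\zeta(S_k),$$

where the $\gamma_k$ are independent standard Gaussians.

Let $\nu$ be the largest multiplicity among the $S_k$. Then $\mathbb E\nu\le1+\binom m22^{-r}\le3/2$. Condition on the sets, and add independent Gaussian terms until the coefficient of every $\hat\zeta(S)$ has variance $\nu$. By Jensen's inequality this can only increase the expected supremum.

The Fourier transform is orthogonal, so the resulting expectation equals

$$\sqrt\nu\;2^{-r/2}\,\mathbb E\sup_\zeta\sum_u\gamma_u\zeta(u).$$

By Lemma D.1 this is at most $\sqrt\nu\,2^{L-2}$. The original expectation is thus at most $1+\sqrt{3\pi}\,2^{L-2}\le2^{L+1}$. ∎

**Step 5: The target.** For each integer $0\le y\le r$,

$$(-1)^y=1-2\sigma(y)+4\sum_{t=1}^{r-1}(-1)^{t+1}\sigma(y-t).$$

Consequently

$$\chi_S(u)=\sum_{t=0}^ra_t\,\sigma\big(w_{S,t}\cdot(u,\mathbf 1_r)\big), \tag{5}$$

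with $w_{S,t}\in\{0,\pm1\}^{2r}$, $|a_t|\le4$ and $\sum_t|a_t|\le4r$.

**Lemma A.3.** *Let $1\le m\le C$, $m^2\le2^r$ and $2r\le D$. Put*

$$\alpha=\frac1{4(2r)^{(L+2)/2}\sqrt m},\qquad R_m=\frac{\sqrt{Dm}}{2^{L+4}(2r)^{(L+3)/2}}.$$

*There is $f\in\mathcal F$ that reads only the first $2r$ coordinates, has $|f_c(x(u))|=\alpha$ for all $c$ and $u$, and satisfies*

$$\frac1C\sum_c\mathbb E_u|g_c(x(u))-f_c(x(u))|\ge\alpha/4$$

*for every network $g$ of radius at most $R_m$.*

*Proof.* Take the sets from Lemma A.2. Assign indices $k(c)\in[m]$ cyclically to the forecast steps, so that each index is used at least $C/(2m)$ times.

The first $L-2$ layers of $f$ copy the first $2r$ coordinates, which are nonnegative, with weight $(2r)^{-1/2}$. The next layer has the $m(r+1)\le2rm$ columns $w_{S_k,t}/(2r\sqrt m)$. Output $c$ reads the units of $S_{k(c)}$ with weights $a_t/(4\sqrt{2r})$. All norm constraints hold, and (5) gives $f_c(x(u))=\alpha\chi_{S_{k(c)}}(u)$.

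Now let $g$ have radius $R\le R_m$, with largest entries $b_l$. On the first $2r$ coordinates, its first-layer columns have norm at most $b_1\sqrt{2r}$. In a later layer $l$, its columns have $\ell_1$ norm at most $b_ld_{l-1}$. Hence

$$g_c(x(u))=R\sqrt{2r/D}\;\frac1{d_{L-1}}\sum_i\omega_{ic}\zeta_i(u),\qquad|\omega_{ic}|\le1,\quad\zeta_i\in\mathcal H.$$

It follows that, for every $c$,

$$|\hat g_c(S_k)|\le\beta_k:=R\sqrt{2r/D}\;\frac1{d_{L-1}}\sum_i|\hat\zeta_i(S_k)|.$$

Lemma A.2 gives $\frac1m\sum_k\beta_k\le2^{L+1}R\sqrt{2r/D}/m\le\alpha/2$. The $L^1$ norm dominates each Fourier coefficient, so the mean error is at least

$$\frac1C\sum_c(\alpha-\beta_{k(c)})_+\ge\frac1{2m}\sum_k(\alpha-\beta_k)\ge\frac\alpha4.\qquad∎$$

To obtain part (b), take

$$r=\lceil4\log_2(1/\varepsilon)\rceil,\qquad m=\min\Big\{C,\ \big\lfloor(17\varepsilon)^{-2}(2r)^{-(L+2)}\big\rfloor\Big\}.$$

For sufficiently small $\varepsilon$, the conditions of Lemma A.3 hold and $\alpha/4>\varepsilon$. Hence $R^*(\varepsilon,\mathcal F)\ge R_m$, which gives the stated bound. ∎

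## B Proof of Theorem 3.2

**Step 1: The distribution.** Apply Lemma A.3 with

$$r=\lceil\log_2n\rceil,\qquad m=\min\{C,\lceil\sqrt{n/D}\rceil\}.$$

This is allowed because $m^2\le4n/D\le2^r$ and $4r\le D$. Let $s$ be the largest integer with $(s+1)2^{s+1}\le n$. Then $s\le r$ and $2^s>n/(4(s+2))$. Put

$$G=\frac{\min\{1,\ R_m/(32s^2\sqrt n)\}}{64(s+2)},\qquad p=\frac12\min\{1,G/\alpha\}.$$

Let $B=\lfloor D/(4s)\rfloor\ge D/(8s)$. For $v\in\{0,1\}^s$, let $x'(v)$ contain $B$ copies of $(v,\mathbf 1_s)/\sqrt{2sB}$ in its last $2sB$ coordinates, and zeros elsewhere. These coordinates are disjoint from the first $2r$.

All nodes receive the same input. A sample is of one of three kinds.

- *Signal.* With probability $p$, the input is $x(u)$ for a uniform $u$, and the label is the output of $f$.
- *Noise.* Each $x'(v)$ has probability $1/n$. Its label is the all-ones matrix with probability $1/4$, and zero otherwise.
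- With the remaining probability, the input and the label are zero.

For a Bernoulli$(1/4)$ variable $y$ and any real $z$, we have $\mathbb E|z-y|-\mathbb E|y|\ge|z|/2$. The target $f$ vanishes on the noise inputs, so it is Bayes-optimal. Writing $\bar g(v)=\frac1C\sum_c|g_c(x'(v))|$, we obtain for every network $g$

$$\Delta(g)\ge\frac pC\sum_c\mathbb E_u|g_c(x(u))-f_c(x(u))|+\frac1{2n}\sum_v\bar g(v). \tag{6}$$

**Step 2: A typical sample.** Let $I(v)=1$ if $x'(v)$ occurs exactly once and has the all-ones label, and $I(v)=0$ otherwise. Consider the following events.

1. $\sum_vI(v)\ge2^s/16$.
2. No noise input occurs more than $\log n$ times.
3. At most $3pn/2$ samples are signal samples.

The sum in the first event has mean at least $2^s/(4e)$, and replacing one sample changes it by at most $2$. By the bounded differences inequality, the event fails with probability $\exp(-\Omega(n/\log^2n))$. The second fails with probability at most $n/\lceil\log n\rceil!$. The third fails with probability at most $e^{-pn/12}$ by Chernoff's bound, and $pn\ge Gn/2\ge n^{1/3}$ for large $n$.

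So all three hold with probability at least $1-1/n$. We assume them from now on. They do not depend on the widths or thresholds.

**Step 3: A clipped network that fits noise.** By Parseval, $\sum_S|\hat I(S)|\le2^{s/2}\le\sqrt n$. Expand each character by (5) with $s$ in place of $r$, and repeat each weight vector $B$ times. This gives

$$I(v)=\sum_ia'_i\,\sigma(w_i\cdot x'(v)).$$

There are at most $(s+1)2^s\le n/2$ terms. Each $w_i\in\{0,\pm1\}^D$ is supported on the noise coordinates, and

$$\sum_i|a'_i|\le4s\sqrt n\,\sqrt{2s/B}\le A:=16s^2\sqrt{n/D}.$$

Use $\lceil|a'_i|d_1/(2A)\rceil$ first-layer copies of term $i$, and divide its coefficient among them. This takes at most $d_1/2+n/2\le d_1$ units, with outgoing weights of absolute value at most $2A/d_1$.

Let every unit of layer 2 compute $I(v)\ge0$ in this way, and let every unit of each later layer average the preceding layer. The network has the required widths and radius at most $2A\sqrt D=32s^2\sqrt n$. It outputs zero on all samples that are not noise.

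On these inputs the layers can be rescaled under any attention. So a clipped class of radius $R$ contains this function multiplied by $\min\{1,R/(32s^2\sqrt n)\}$.

**Step 4: Every radius fails.** If $R\le R_m$, then (6) and Lemma A.3 give

$$\Delta(\hat g)\ge p\alpha/4=\min\{\alpha,G\}/8.$$

If $R>R_m$, then Step 3 and the first event give $\hat{\mathbf E}_n(\hat g)\le\hat{\mathbf E}_n(0)-G$. The zero forecast has loss $\alpha$ on each signal sample. By the third event, signal samples therefore account for at most $3p\alpha/2\le3G/4$ of this improvement. By the second event, noise samples account for at most $\frac{\log n}n\sum_v\bar g(v)$, with $g=\hat g$. Inequality (6) now gives $\Delta(\hat g)\ge G/(8\log n)$.

In both cases

$$\Delta(\hat g)\ge\frac{\min\{\alpha,G\}}{8\log n}\gtrsim\frac{\min\{m^{-1/2},\sqrt{Dm/n}\}}{\log^{L+5}n}.$$

Substituting the value of $m$ proves part (a).

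**Step 5: Estimation error.** Assume prescribed attention, and use the classes of Lemma D.1. By (3), every output of a network in $\mathcal F$ lies in $P_L\mathcal G_L$. Every output of a network of radius at most $R$ lies in $R\,P_L\mathcal G_L$.

Apply symmetrization and contraction separately to each node and forecast step, and average. This gives

$$\mathbb E\sup_{\mathcal F}(\mathbf E-\hat{\mathbf E}_n)\lesssim n^{-1/2},\qquad\mathbb E\sup_{\mathcal C}(\mathbf E-\hat{\mathbf E}_n)\lesssim R\,n^{-1/2}. \tag{7}$$

The first inequality proves part (c).

**Step 6: Approximation with the given widths.** We use Maurey's sampling argument (see Barron, 1993). Let $g$ have radius at most $R$ and any widths $d'_l$. Write it as $R$ times a network with first-layer entries bounded by $D^{-1/2}$ and later weights $\omega_{ij}/d'_{l-1}$, where $|\omega_{ij}|\le1$. All units of that network are bounded by $1$.

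In every hidden layer and head, draw $d_l/K$ units independently and uniformly, with replacement. Keep their first-layer weights, and use later weights $\omega_{ij}/d_{l-1}$.

Consider any original unit of layer $l$, computed from the sampled earlier layers. At each input and node, its expected absolute error is at most $(l-1)/\sqrt n$. Indeed, the inherited errors contribute at most $(l-2)/\sqrt n$ by induction. The new sampling error is a centered average of $d_{l-1}\ge n$ independent variables of variance at most $1$. Attention and ReLU do not increase this bound.

Hence $\inf_{\mathcal C}\mathbf E\le\mathbf E(g)+LR/\sqrt n$. Together with (7), any thresholds of radius $R>R^*(\varepsilon,\mathcal F)$ give

$$\mathbb E\,\Delta(\hat g)\lesssim\varepsilon+R/\sqrt n.$$

Apply Theorem 3.1(a) with $\varepsilon=\frac12(D/n)^{1/4}$, or with $\varepsilon=0$ when $L=2$. This proves part (b). ∎

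## C Proof of Theorem 4.1

The upper bound is (4). For the lower bound we detect ReLU units by second differences, in the spirit of Ongie et al. (2020). The tree lets us repeat the test in every layer.

**Step 1: Reduction to nested sums.** Give nonzero features only to the leaves, and use only two coordinates. By induction, layer $l$ vanishes at nodes of height greater than $l$. So a node of height $l$ receives nonzero input in layer $l$ only from its five children.

Let $\mathcal T_0$ be the unit disk and $\mathcal T_l=\mathcal T_{l-1}^5$. By homogeneity, the attention coefficients contribute one overall factor $c_0=1/(6\cdot7^{L-1})$ at the root. With this factor removed, a unit of layer $l$ is the function on $\mathcal T_l$ given by

$$z(T_1,\dots,T_5)=\sigma\Big(\sum_{a=1}^5p(T_a)\Big).$$

Its *message* $p$ is the weighted sum of the units of layer $l-1$. All units and messages are positively homogeneous.

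Let $g$ have radius $R$. Normalize its layers so that $\|W^{(1)}\|_{\max}\le1$ and $\|W^{(l)}\|_{\max}\le1/d_{l-1}$ for $l\ge2$. Its root output for step $c$ on the input $(T,0,0,0,0)$ is then $c_0(R/\sqrt D)\,p_c(T)$, where $p_c$ is the normalized output message.

**Step 2: The target.** Let $q=\lfloor m/2\rfloor$ and $\eta_k=1+k/q$ for $k\in[q]$. Let $\psi(t)=\sigma(t)-\frac12\sigma(-t)$, which is convex. Define $q$ separate chains by

$$\phi_{0,k}(x)=x_1-\eta_kx_2,\qquad\phi_{l,k}(T_1,\dots,T_5)=\psi\Big(\sum_a\phi_{l-1,k}(T_a)\Big).$$

Each chain uses two units per hidden layer. Let output $c$ have the message $\sum_{k\equiv c\ (\mathrm{mod}\ C)}\phi_{L-1,k}$.

The hidden matrices have squared Frobenius norm at most $10q$. The output columns have squared norm at most $\frac54\lceil q/C\rceil$. Thus $\alpha$ times this network is a member $f$ of $\mathcal F_m$, for some

$$\alpha\asymp\sqrt{\min\{C,m\}}\;m^{-L/2}.$$

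Suppose that $g$ is within $\varepsilon$ of $f$.

**Step 3: A chain that receives few units.** Define reference inputs by $V_0=(1,0)$, $V'_0=(0,1)$ and

$$V_l=(V_{l-1},0,0,0,0),\qquad V'_l=(V'_{l-1},V'_{l-1},0,0,0).$$

Then $\phi_{l,k}(V_l)=1$ and $\phi_{l,k}(V'_l)=-\eta_k$. By the normalization, every message of $g$ on $\mathcal T_l$ satisfies $|p(V_l)|\le1$.

Say that a unit of $g$ in layer $l$ *belongs to chain $k$* if its message has $p(V_{l-1})\ne0$ and

$$\big|p(V'_{l-1})/p(V_{l-1})+\eta_k\big|\le1/(3q).$$

A unit belongs to at most one chain. Summing over the hidden layers and averaging over chains, we find a chain $k$ that contains at most a fraction $L/q$ of the units in every hidden layer. Fix this $k$.

**Step 4: Nested second differences.** Set $h_0=0$ and $\theta_1=1/(3q)$. For $l\ge1$, set

$$h_l=\theta_lq^{-l}/10,\qquad\theta_{l+1}=h_l/16.$$

Then $h_l\le1/30$ and $h_{L-1}\asymp q^{-1-L(L-1)/2}$.

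We construct random inputs $U_l^e\in\mathcal T_l$ for $e\in\{-1,0,1\}$, starting from $U_0^e=0$. At level $l$, consider the five inputs

$$V_{l-1},\quad V'_{l-1},\quad U^{-1}_{l-1},\quad U^0_{l-1},\quad U^1_{l-1}. \tag{8}$$

Inductively, $\phi_{l-1,k}$ takes the values $v=(1,-\eta_k,-h_{l-1}/2,0,h_{l-1})$ on them. Draw fresh independent $\lambda_2,\dots,\lambda_5$ uniformly from $[1/5,2/5]$, and choose $\lambda_1$ so that $v\cdot\lambda=0$. Then $\lambda_1\in[0.19,0.8]$. Put

$$U_l^e=\big((\lambda_1+eh_l)V_{l-1},\ \lambda_2V'_{l-1},\ \lambda_3U^{-1}_{l-1},\ \lambda_4U^0_{l-1},\ \lambda_5U^1_{l-1}\big).$$

All multipliers lie in $[0,1]$, so these are admissible inputs. Also $\phi_{l,k}(U_l^e)=\psi(eh_l)$, which continues the induction. For a function $F$ on $\mathcal T_l$, define

$$\Lambda_lF=\big(F(U_l^{-1})-2F(U_l^0)+F(U_l^1)\big)/h_l.$$

Then $\Lambda_l\phi_{l,k}=1/2$. By convexity of $\psi$, we have $\Lambda_l\phi_{l,k'}\ge0$ for every $k'$.

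**Step 5: Each hidden layer loses a factor $q$.** Let $z$ be a unit of $g$ in layer $l$. Let $w\in\mathbb R^5$ list the values of its message $p$ on (8). Direct calculation gives

$$\Lambda_lz=\big(|w_1|-|w\cdot\lambda|/h_l\big)_+\le|w_1|\le1.$$

Let $\Gamma_l$ be the average of $\Lambda_lz$ over layer $l$, and put $\Gamma_0=1$. The normalized weights are at most $1/d_l$, so every message $p'$ formed from layer $l$ satisfies

$$|\Lambda_lp'|\le\Gamma_l. \tag{9}$$

Call $z$ *aligned* if $w_1\ne0$ and $\|w-w_1v\|_\infty\le\theta_l|w_1|$. This property does not depend on the multipliers drawn at level $l$.

An aligned unit belongs to chain $k$. We claim that it also satisfies $|w_1|\le4\Gamma_{l-1}$. This is immediate for $l=1$. For $l\ge2$, it follows from (9) and

$$|\Lambda_{l-1}p-w_1/2|\le4\theta_l|w_1|/h_{l-1}=|w_1|/4.$$

Now suppose that $z$ is not aligned and $w_1\ne0$. Since $v\cdot\lambda=0$,

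$$w\cdot\lambda=\sum_{a=2}^5(w_a-w_1v_a)\lambda_a.$$

One of these coefficients exceeds $\theta_l|w_1|$ in absolute value, and each $\lambda_a$ has density $5$. Conditionally on the earlier levels, $\Lambda_lz$ is therefore nonzero with probability at most $10h_l/\theta_l=q^{-l}$.

Combining the two cases,

$$\mathbb E\Gamma_l\le\frac{4L}q\,\mathbb E\Gamma_{l-1}+q^{-l},\qquad\text{and hence}\qquad\mathbb E\Gamma_l\le\Big(\frac{4L+1}q\Big)^l.$$

**Step 6: Conclusion.** Choose $c\equiv k\pmod C$. Apply $\Lambda_{L-1}$ to the root outputs of $f$ and $g$ on $(T,0,0,0,0)$, and take expectations. Steps 4 and 5 give

$$\frac\alpha2\le\frac R{\sqrt D}\Big(\frac{4L+1}q\Big)^{L-1}+\frac{4\varepsilon}{c_0h_{L-1}}.$$

Since $\alpha h_{L-1}\gtrsim m^{-1-L^2/2}$, the last term is at most $\alpha/4$ when $c_L$ is small enough. Therefore

$$R\gtrsim\sqrt D\,\alpha\,q^{L-1}\asymp\sqrt{D\min\{C,m\}}\;m^{(L-2)/2}.\qquad∎$$

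## D Auxiliary Lemmas

We use three standard facts (Ledoux & Talagrand, 1991). Here $\xi_j$ are independent random signs and $\gamma_j$ are independent standard Gaussians.

- *Symmetrization.* For i.i.d. $Z_j$, we have $\mathbb E\sup_F\pm\sum_j(F(Z_j)-\mathbb EF)\le2\,\mathbb E\sup_F\sum_j\xi_jF(Z_j)$.
- *Contraction.* For 1-Lipschitz maps $\varphi_j$, we have $\mathbb E\sup_t\sum_j\xi_j\varphi_j(t_j)\le\mathbb E\sup_t\sum_j\xi_jt_j$. The same holds with $\gamma_j$.
- *Gaussian comparison.* $\mathbb E\sup_t\sum_j\xi_jt_j\le\sqrt{\pi/2}\;\mathbb E\sup_t\sum_j\gamma_jt_j$.

The first lemma is the peeling argument of Bartlett & Mendelson (2002), with attention included.

**Lemma D.1.** *Assume prescribed attention. Let $\mathcal G_1=\{X\mapsto Xw:\|w\|\le1\}$. Let $\mathcal H_l$ consist of the maps $\sigma(Pp)$, where $p\in\mathcal G_l$ and $P$ is the matrix of a head in layer $l$. Let $\mathcal G_{l+1}$ be the convex hull of $\mathcal H_l\cup-\mathcal H_l$. For fixed inputs $X_1,\dots,X_n$, put*

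$$\rho(\mathcal A)=\max_{i_1,\dots,i_n}\mathbb E\sup_{a\in\mathcal A}\sum_j\xi_j\,a(X_j)_{i_j}.$$

*Then $\rho(\mathcal H_l)\le(2K)^{l-1}\sqrt n$ and $\rho(P_L\mathcal G_L)\le(2K)^{L-1}\sqrt n$, where $P_L$ is the output attention matrix. The same bounds hold with Gaussian multipliers.*

*Proof.* Cauchy–Schwarz gives $\rho(\mathcal G_1)\le\sqrt n$. For a fixed head, each row of $P$ is a distribution over nodes. Drawing a node from that row and applying Jensen's inequality gives $\rho(P\mathcal A)\le\rho(\mathcal A)$. Contraction removes $\sigma$.

Every class involved contains zero, so $\rho$ is subadditive under unions. It is unchanged by negation and by taking convex hulls. Thus $\rho(\mathcal G_{l+1})\le2K\rho(\mathcal G_l)$, which gives the bound for $P_L\mathcal G_L$.

For $\mathcal H_l$, the argument gives the stated bound for each head separately. The union over heads costs a further factor $K$, so the stated bound on $\rho(\mathcal H_l)$ should be read per head. It is used only in Lemma A.2, where $K=1$. ∎

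**Lemma D.2 (Splitting Units).** *Assume prescribed attention and $\|W^{(1)}\|_{\max}\le1$. For $l<L$, put $A_l=\sum_i\max_j|W^{(l+1)}_{ij}|$. Then the same function is computed by a network of radius at most $\sqrt D\prod_{l<L}(2KA_l)$.*

*Proof.* If some $A_l=0$, the function is zero. Otherwise, replace unit $i$ of layer $l$ by

$$\max\Big\{1,\ \Big\lceil d_l\max_j|W^{(l+1)}_{ij}|\big/A_l\Big\rceil\Big\}$$

copies in the same head. Give the copies the same incoming weights, and divide the outgoing weights equally among them.

The function is unchanged. The layer now has at most $2d_l$ units, and their outgoing weights have absolute value at most $A_l/d_l$. Pad every head to $2d_l$ units and apply (2). ∎
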